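\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\diff}{\mathtt{diff}}
\newcommand{\ARRAY}{\mathtt{ARRAY}}
\newcommand{\INDEX}{\mathtt{INDEX}}
\newcommand{\ELEM}{\mathtt{ELEM}}
\newcommand{\ARD}{\mathcal{ARD}(T_I)}
\newcommand{\BASE}{T_I\cup\mathcal{EUF}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\eop}{\hfill$\dashv$}

\begin{document}
\title{A Counting Proof of Interpolation\\ for Arrays with MaxDiff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Counting Proof of Interpolation for Arrays with MaxDiff}
\institute{}
\maketitle

\begin{abstract}
The maxdiff operation returns the largest index at which two arrays differ. Ghilardi, Gianola and Kapur proved that extensional arrays with maxdiff have quantifier-free interpolants over every index theory, that is, every universal, stably infinite, strongly amalgamable theory of linearly ordered indexes whose quantifier-free fragment is decidable. They also showed that interpolants can be computed by reduction to the index theory with free function symbols. Their argument first amalgamates arbitrary models of the array theory. We prove the same results directly, by extending finitely many arrays at finitely many indexes; the only step that needs an argument is a pigeonhole count along a path in a finite graph. Amalgamation follows as a corollary. The proof gives a reduction of polynomial size, and it extends the known bound on the original algorithm from total orders to all index theories.
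\end{abstract}

\section{Introduction}\label{sec:intro}

Model checkers use interpolants to turn the refutation of a spurious error trace into a candidate invariant~\cite{McM03}. The candidate is then passed to solvers that work best on quantifier-free input, so it matters which theories have \emph{quantifier-free} interpolants. McCarthy's theory of arrays~\cite{mccarthy} with extensionality does not have them~\cite{KMZ06}. It acquires them once a function $\diff$, choosing an index where two distinct arrays differ, is added to the language~\cite{BGR12}.

Ghilardi, Gianola and Kapur~\cite{GGK} studied the theory $\ARD$ in which $\diff$ must return the \emph{largest} such index, the order being supplied by an index theory $T_I$ (Definition~\ref{def:index} below). Their main result is that $\ARD$ has quantifier-free interpolants, and that these can be computed from interpolants in the weaker theory $\BASE$. The proof has three stages. A transfinite construction adds missing maximum indexes to models. Arbitrary models are then amalgamated, through an analysis of arrays modulo finite difference. Finally, an instantiation loop is shown to terminate, by extracting three models from an infinite run and amalgamating them. A further argument bounds the length of the loop when $T_I$ is the theory of total orders; bounds for other index theories are left open there.

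We replace all of this by one finite construction (Theorem~\ref{thm:glue}). It turns a model of two instantiated formulae into a model of the original ones, without adding any index or element. Interpolation (Theorem~\ref{thm:main}), amalgamation (Corollary~\ref{cor:amalg}) and termination of the loop, with its bound (Corollary~\ref{cor:loop}), each follow in a few lines. No result about arrays is assumed.

The closest later work is by Ghilardi, Gianola, Kapur and Naso~\cite{GGKN}, on the related theory of contiguous arrays with length and maxdiff. There too the existence of interpolants is obtained from amalgamation and a transfinite extension theorem. That paper already gives, for its theory, a loop-free reduction of polynomial size. Our algorithm has the same shape, and our contribution is the proof. Amalgamation is also the route taken by Raya and Ringeissen~\cite{RR} for combinatory array logic.

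Several ingredients are borrowed. The normal form and the translation of atoms come from~\cite{GGK}, iterated diffs from~\cite{TW16,GGK}, and instantiation at the indexes of the input from~\cite{BMS06}; the hierarchical approach is that of~\cite{SS08,TW16}. Our graphs are an ordered variant of the weak equivalence graphs of Christ and Hoenicke~\cite{CH15}. For plain $\diff$, Hoenicke and Schindler~\cite{HS18} use the number of writes on a path to limit the nesting of diffs in an interpolant. Our rule for filling in missing values is a finite analogue of the one used to build amalgams in~\cite{BGR12,GGK}.

Sections~\ref{sec:prelim} and~\ref{sec:arrays} fix the setting. Section~\ref{sec:sat} contains the construction, Sections~\ref{sec:interp} and~\ref{sec:amalg} draw its consequences, and Section~\ref{sec:concl} concludes.

\section{Formal Preliminaries}\label{sec:prelim}

We work in many-sorted first-order logic with equality, and treat free variables as constants when convenient.

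\paragraph{Interpolation.}
Let $A,B$ be quantifier-free formulae whose conjunction is unsatisfiable in a theory $T$. An \emph{interpolant} for them is a quantifier-free formula $\theta$, all of whose variables occur in both $A$ and $B$, such that $A\vdash_T\theta$ and $B\vdash_T\neg\theta$. The theory has \emph{quantifier-free interpolation} if every such pair has an interpolant.

\paragraph{Amalgamation.}
A universal theory has the \emph{amalgamation property} if any two of its models $\cM_1,\cM_2$ with a common substructure $\cN$ embed into a third model by embeddings that agree on $\cN$. It is \emph{strongly amalgamable} if, moreover, the two images can be made to meet only in the image of $\cN$.

\paragraph{Index theories.}
The following notion is taken from~\cite{GGK}.

\begin{definition}\label{def:index}
An \emph{index theory} $T_I$ is a universal, stably infinite, strongly amalgamable theory with a single sort $\INDEX$, for which satisfiability of quantifier-free formulae is decidable, and which extends the theory $TO$ of a linear order $\leq$ with a constant $0$.
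\end{definition}

We fix an index theory $T_I$. We write $\BASE$ for its extension by a sort $\ELEM$, a constant $\bot$ of that sort, and free function symbols from $\INDEX$ to $\ELEM$. As in~\cite{GGK}, this theory is used as a black box, through the following known facts~\cite{NO79,BGR14}.

\begin{proposition}\label{prop:base}
Satisfiability of quantifier-free formulae in $\BASE$ is decidable. Every jointly unsatisfiable pair of such formulae has an interpolant whose free function symbols occur in both formulae.\footnote{The usual argument for the second statement is unaffected by the extra sort. If there is no such interpolant, compactness gives models of the two formulae that satisfy the same quantifier-free formulae in the shared symbols. Identify the substructures generated by these symbols, strongly amalgamate the index sorts, take the union of the element sorts (made disjoint outside the common part), and let each free function be $\bot$ wherever it is still undefined. The result satisfies both formulae.}
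\end{proposition}

\section{Arrays with MaxDiff}\label{sec:arrays}

The theory $\ARD$ has sorts $\INDEX$, $\ELEM$ and $\ARRAY$. Its symbols are those of $T_I$, the operations $rd$, $wr$, $\diff$, an element constant $\bot$ and an array constant $\varepsilon$. We abbreviate $rd(a,i)$ to $a[i]$. The axioms are those of $T_I$ and the universal closures of
\begin{align}
& i\geq 0\to wr(a,i,e)[i]=e, \qquad\quad i\neq j\to wr(a,i,e)[j]=a[j], \label{ax:wr}\\
& a\neq b\to a[\diff(a,b)]\neq b[\diff(a,b)], \label{ax:ext}\\
& i>\diff(a,b)\to a[i]=b[i], \qquad\quad \diff(a,a)=0, \label{ax:max}\\
& i<0\to a[i]=\bot, \qquad\quad \varepsilon[i]=\bot. \label{ax:bot}
\end{align}
In a model, put $D(a,b)=\{i\mid a[i]\neq b[i]\}$. By \eqref{ax:ext}--\eqref{ax:bot}, this set has no negative member, it is empty only if $a=b$, and
\[
\diff(a,b)=\max\bigl(D(a,b)\cup\{0\}\bigr).
\]

Over any model of $T_I$ and any set of elements containing $\bot$ there is a \emph{minimal model} of $\ARD$. Its arrays are the functions from indexes to elements that take the value $\bot$ at all negative indexes and at all but finitely many others. Reading is application, writing is update (with no effect at a negative index), $\varepsilon$ is constantly $\bot$, and $\diff$ is given by the formula above.

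The \emph{iterated diffs} are the terms $\diff_l(a,b):=\diff(a,b_l)$, where
\[
b_1:=b,\qquad b_{l+1}:=wr\bigl(b_l,\ \diff_l(a,b),\ a[\diff_l(a,b)]\bigr).
\]
We have $D(a,b_{l+1})=D(a,b_l)\setminus\{\diff_l(a,b)\}$. Hence $\diff_l(a,b)$ is the $l$-th largest positive member of $D(a,b)$, or $0$ if there are fewer than $l$ positive members. A \emph{chain} of length $l\geq1$ for $a,b$ is a formula $\bigwedge_{j=1}^{l}\diff_j(a,b)=k_j$.

\begin{lemma}\label{lem:translate}
The following hold modulo $\ARD$.
\begin{enumerate}
\item[\rm(i)] $a=b$ is equivalent to $\diff(a,b)=0\wedge a[0]=b[0]$.
\item[\rm(ii)] $a=wr(b,i,e)$ is equivalent to
\begin{equation}\label{eq:write}
(i\geq0\to a[i]=e)\ \wedge\ \forall h\,(h\neq i\to a[h]=b[h]).
\end{equation}
\item[\rm(iii)] The chain $\bigwedge_{j=1}^{l}\diff_j(a,b)=k_j$ is equivalent to the conjunction of
\begin{align}
&\textstyle\bigwedge_{j=1}^{l}\bigl(k_j=0\ \vee\ (0<k_j<k_{j-1}\wedge a[k_j]\neq b[k_j])\bigr), \label{eq:list}\\
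&\forall h\,\bigl(h>k_l\wedge h\notin\{k_1,\dots,k_{l-1}\}\to a[h]=b[h]\bigr), \label{eq:gap}
\end{align}
where the condition $k_1<k_0$ is omitted.
\end{enumerate}
\end{lemma}

\begin{proof}
Both sides of (i) say that $D(a,b)$ is empty. Formula~\eqref{eq:write} says that $a$ and $wr(b,i,e)$ agree at every index; if $i<0$, both have the value $\bot$ at $i$. Formula~\eqref{eq:list} says that $k_1,\dots,k_l$ is a strictly decreasing list of positive members of $D(a,b)$, padded with zeros, and~\eqref{eq:gap} says that the list omits no member above $k_l$. This is the description of the iterated diffs given above. \eop
\end{proof}

\subsection{Our roadmap}

\paragraph{The algorithm.}
Given $A$ and $B$, take $N$ larger than the number of writes in either formula. For each pair of common arrays, name the first $N$ iterated diffs. Translate both formulae by Lemma~\ref{lem:translate}, instantiate each at its own indexes and at the new names, and call the black box.

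\paragraph{The proof.}
A model of the two instantiated formulae gives the arrays of $A$ correct values at the indexes of $A$. We must also give them values at each index $y$ known only to $B$. At such a $y$, all that $A$ requires is that certain arrays be equal. This is a problem only if the equalities connect two common arrays that differ at $y$. But then these arrays differ at $N$ named indexes above $y$, and $A$ has too few writes to account for all of them.

\section{Satisfiability}\label{sec:sat}

By a \emph{name} we mean a variable or a constant. A \emph{base formula} is a Boolean combination of $T_I$-atoms and of equalities between terms of the forms $e$ and $a[i]$, where $e,a,i$ are names. Reading $a[i]$ as $f_a(i)$, with a free function symbol $f_a$, we regard base formulae as formulae of $\BASE$.

A formula is \emph{separated} if it is a conjunction of a base formula, of atoms $a=wr(b,i,e)$ and of chains, where the arguments and values in these atoms and chains are names. Any quantifier-free formula can be put in this form in polynomial time. First remove the equalities between arrays by Lemma~\ref{lem:translate}(i). Then, from the inside out, replace each compound term by a fresh variable and conjoin its definition.

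Let $A$ be separated. Lemma~\ref{lem:translate} translates $A$ into a conjunction of base formulae and of \emph{links}, that is, formulae
\begin{equation}\label{eq:link}
\forall h\,\bigl(h>u\wedge h\notin J\to a[h]=b[h]\bigr).
\end{equation}
Here $J$ is a finite set of index names, and the \emph{threshold} $u$ is an index name or, in the case of~\eqref{eq:write}, the dummy symbol $-\infty$. The \emph{exceptions} of $A$ are the names other than $0$ that belong to the set $J$ of some link of $A$. If $A$ was produced by the above procedure, its chains have length one, so it has no more exceptions than the input has writes.

The \emph{instantiation} $A^*$ is the conjunction of
\begin{itemize}
\item the base formulae in the translation of $A$;
\item the instances, at every index name of $A$, of the links of $A$ and of the axioms~\eqref{ax:bot}, the latter for every array name of $A$.
\end{itemize}
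It is a base formula, and $A$ entails it modulo $\ARD$.

We count $\varepsilon$ as an array name of every formula. Thus the \emph{common arrays} of two formulae are $\varepsilon$ and the array variables occurring in both.

\begin{theorem}\label{thm:glue}
Let $A$ and $B$ be separated formulae, each with fewer than $N$ exceptions. Let $\Delta$ be a conjunction of chains of length $N$, one for each unordered pair of distinct common arrays. If $(A\wedge\Delta)^*\wedge(B\wedge\Delta)^*$ is satisfiable in $\BASE$, then $A\wedge B$ is satisfiable in $\ARD$.
\end{theorem}

\begin{proof}
Let $\cM$ be a model of $(A\wedge\Delta)^*\wedge(B\wedge\Delta)^*$. We identify index names with their values in $\cM$, and write $a(x)$ for the value of $f_a$ at $x$. Let $X$ and $Y$ be the finite sets of values of the index names of $A\wedge\Delta$ and of $B\wedge\Delta$, respectively.

For $y\in Y\setminus X$, let $G_y$ be the graph on the array names of $A$ in which $a$ and $b$ are adjacent when $A$ has a link~\eqref{eq:link} between them with threshold $u<y$. The links of $\Delta$ are not used as edges.

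\medskip\noindent
\emph{Claim. If two common arrays $c,c'$ are connected in $G_y$, then $c(y)=c'(y)$.}

\smallskip
Suppose that $c(y)\neq c'(y)$, and let $k_1,\dots,k_N$ be the values in the chain for $c,c'$ in $\Delta$. They lie in $X$, so they differ from $y$. Since $y\in Y$, the formula $(B\wedge\Delta)^*$ contains the instances at $y$ of~\eqref{ax:bot} and of the link~\eqref{eq:gap} of this chain. The former give $y\geq0$ and the latter gives $y\leq k_N$. Hence $k_N>y\geq 0$, and~\eqref{eq:list} yields
\[
k_1>\dots>k_N>y\geq0,\qquad c(k_j)\neq c'(k_j)\quad(j=1,\dots,N).
\]
As $A$ has fewer than $N$ exceptions, some $k_j$ is the value of none of them. Take a path from $c$ to $c'$ in $G_y$. Each link on it has threshold $u<y<k_j$, does not have $k_j$ in its set $J$, and is instantiated at $k_j$ in $(A\wedge\Delta)^*$. So consecutive arrays on the path agree at $k_j$, and $c(k_j)=c'(k_j)$. This contradiction proves the claim.

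\medskip
By the claim, for each array name $a$ of $A$ we may define
\[
\hat a(x)=
\begin{cases}
a(x) & \text{if } x\in X,\\
c(x) & \text{if } x\in Y\setminus X \text{ and $a$ is connected in $G_x$ to a common array $c$},\\
\bot & \text{otherwise.}
\end{cases}
\]
Treat the array names of $B$ symmetrically, exchanging $X$ and $Y$. For a common array $c$ the two definitions coincide: both give $c(x)$ on $X\cup Y$ and $\bot$ elsewhere. By the instances of~\eqref{ax:bot}, each $\hat a$ is $\bot$ at negative indexes and $\hat\varepsilon$ is constantly $\bot$. So the functions $\hat a$ are arrays of the minimal model over the indexes and elements of $\cM$. Assign $\hat a$ to $a$, and keep the values of all other variables.

The base formulae in the translation of $A$ remain true, because they read arrays only at points of $X$. Consider a link~\eqref{eq:link} of $A$. It holds at the points of $X$ by instantiation. It holds at each $y\in Y\setminus X$, because if $y>u$ then $a$ and $b$ are adjacent in $G_y$, so that $\hat a(y)=\hat b(y)$. It holds at all other points, because both arrays are $\bot$ there. By Lemma~\ref{lem:translate}, $A$ is true, and by symmetry so is $B$. \eop
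\end{proof}

If $B$ is the empty conjunction, then so is $\Delta$, and the theorem shows that $A$ and $A^*$ are equisatisfiable. By Proposition~\ref{prop:base}, satisfiability of quantifier-free formulae in $\ARD$ is therefore decidable, as was shown in~\cite{GGK}.

\begin{example}
The hypothesis on $N$ cannot be relaxed to `at most $N$ exceptions'. Consider Jhala's inconsistent pair~\cite{KMZ06}
\[
A:\ c'=wr(c,i,e),\qquad B:\ j_1\neq j_2\wedge c[j_1]\neq c'[j_1]\wedge c[j_2]\neq c'[j_2],
\]
with $N=1$ and integer indexes. Put $i=j_1=2$ and $j_2=1$. Let $c$ be constantly $\bot$, and let $c'$ be $e\neq\bot$ at $1$ and $2$ and $\bot$ elsewhere. Give the variables of $\Delta$ the values of the diffs they name, namely $0$ or $2$. The link of $A$ fails only at $1$, which $A\wedge\Delta$ does not name, so both instantiations are true.
\end{example}

\section{An interpolation algorithm}\label{sec:interp}

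Let $A_0,B_0$ be quantifier-free formulae that are jointly unsatisfiable in $\ARD$. The algorithm has three steps.
\begin{enumerate}
\item Convert $A_0,B_0$ to separated formulae $A,B$, using disjoint sets of fresh variables. Let $N$ be one more than the larger of their numbers of exceptions.
\item Form $\Delta$ as in Theorem~\ref{thm:glue}, with distinct fresh variables for the values in its chains. Ask the black box for an interpolant $\theta$ of $(A\wedge\Delta)^*$ and $(B\wedge\Delta)^*$.
\item In $\theta$, replace each $f_c(t)$ by $rd(c,t)$, and each fresh variable of $\Delta$ by the iterated diff it names. Return the resulting formula $\theta'$.
\end{enumerate}

\begin{theorem}\label{thm:main}
For every index theory $T_I$, the theory $\ARD$ has quantifier-free interpolation. The above algorithm computes an interpolant by one call, on an input of polynomial size, to an interpolation procedure for $\BASE$.
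\end{theorem}

\begin{proof}
Since $A$ entails $A_0$ and $B$ entails $B_0$, the formula $A\wedge B$ is unsatisfiable. By Theorem~\ref{thm:glue}, the two instantiations are jointly unsatisfiable in $\BASE$, so $\theta$ exists by Proposition~\ref{prop:base}. The variables and free function symbols shared by the instantiations come from $\Delta$, from $\varepsilon$, or from variables common to $A_0$ and $B_0$. Hence all variables of $\theta'$ occur in both $A_0$ and $B_0$.

In any model of $A_0$, give the fresh variables of $A\wedge\Delta$ the values of the terms they name. Then $A\wedge\Delta$ holds, hence so do $(A\wedge\Delta)^*$, $\theta$ and $\theta'$. In the same way, every model of $B_0$ satisfies $\neg\theta'$.

If the input has size $s$, then $N$ and the number of common arrays are $O(s)$. So the translations of $A\wedge\Delta$ and $B\wedge\Delta$ have $O(s^3)$ symbols, and their instantiations have $O(s^6)$. \eop
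\end{proof}

The algorithm of~\cite{GGK} builds $\Delta$ gradually, in a loop. It starts from separated formulae $A,B$ and their instantiations. Each step picks a pair of distinct common arrays and lengthens by one the chain for that pair shared by the two sides. It then instantiates each side at a growing set of terms, which always includes the index names of that side. The loop stops when the instantiations are jointly unsatisfiable in $\BASE$. In place of~\eqref{eq:list} it uses clauses that include
\[
k_1\geq\dots\geq k_l\geq0,\qquad k_j=k_{j+1}\to k_j=0,\qquad a[k_j]=b[k_j]\to k_j=0,
\]
and these imply~\eqref{eq:list}.

\begin{corollary}\label{cor:loop}
Let $T_I$ be any index theory, and let $A,B$ be separated and jointly unsatisfiable in $\ARD$. Suppose that they have $m$ common arrays and, together, $n$ index names other than $0$. Then the loop stops at the latest when each pair has been picked $n+1$ times. In particular, every fair run terminates, and a run that picks the pairs in turn takes at most $\frac{m^2-m}{2}\,(n+1)$ steps.
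\end{corollary}

\begin{proof}
Each of $A,B$ has at most $n$ exceptions. Once each pair has been picked $n+1$ times, both sides contain a formula $\Delta$ as in Theorem~\ref{thm:glue}, with $N=n+1$, and their instantiations entail $(A\wedge\Delta)^*$ and $(B\wedge\Delta)^*$. By that theorem they are jointly unsatisfiable. \eop
\end{proof}

This contains the termination theorem of~\cite{GGK} and, for $T_I=TO$, the bound proved there. We have counted $\varepsilon$ among the common arrays. If it occurs in neither formula, it is isolated in every graph used for Theorem~\ref{thm:glue}, so it can be left out of the pairs and of $m$. In general it has to be counted, as the formulae $\diff(c,\varepsilon)=i$ and $i<j\wedge c[j]\neq\bot$ show.

\section{Amalgamation}\label{sec:amalg}

The amalgamation theorem of~\cite{GGK} now follows by the easy direction of Bacsich's theorem~\cite{Bacsich}, whose proof we recall.

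\begin{corollary}\label{cor:amalg}
For every index theory $T_I$, the theory $\ARD$ has the amalgamation property.
\end{corollary}

\begin{proof}
Let $\cM_1,\cM_2$ be models with a common substructure $\cN$, renamed so that they share no other element. By Robinson's diagram lemma~\cite{CK}, it suffices to show that the union of their diagrams is consistent with $\ARD$. If it is not, compactness gives finite conjunctions from the two diagrams that are jointly unsatisfiable. By Theorem~\ref{thm:main} they have an interpolant. It is true in $\cM_1$ and false in $\cM_2$. But it is quantifier-free and mentions only elements of $\cN$, so in both models it has the same truth value as in $\cN$, a contradiction. \eop
\end{proof}

\section{Conclusions and further work}\label{sec:concl}

Interpolation for arrays with maxdiff rests on a finite fact: arrays joined by a path of links can differ, at named indexes above the thresholds of the path, only at its exceptional indexes. Naming one more difference than there are exceptions is therefore enough, and compound index terms never need to be instantiated. The proof of Theorem~\ref{thm:glue} uses nothing about $T_I$ except its linear order and the constant $0$. The other conditions on an index theory serve only to provide the black box.

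Our polynomial bound concerns the input to the black box; its running time and the size of its output depend on $T_I$. We have not treated free function symbols on the sort $\ARRAY$. It would be interesting to know whether a similar count gives short proofs of the results of~\cite{GGKN} on contiguous arrays, including those on strong amalgamation.

\begin{thebibliography}{99}

\bibitem{Bacsich}
P.~D. Bacsich.
Amalgamation properties and interpolation theorems for equational theories.
\emph{Algebra Universalis}, 5:45--55, 1975.

\bibitem{BMS06}
A.~R. Bradley, Z.~Manna, and H.~B. Sipma.
What's decidable about arrays?
In \emph{Proc. of VMCAI}, LNCS 3855, pages 427--442. Springer, 2006.

\bibitem{BGR12}
R.~Bruttomesso, S.~Ghilardi, and S.~Ranise.
Quantifier-free interpolation of a theory of arrays.
\emph{Log. Methods Comput. Sci.}, 8(2), 2012.

\bibitem{BGR14}
R.~Bruttomesso, S.~Ghilardi, and S.~Ranise.
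Quantifier-free interpolation in combinations of equality interpolating theories.
\emph{ACM Trans. Comput. Log.}, 15(1):5:1--5:34, 2014.

\bibitem{CK}
C.-C. Chang and H.~J. Keisler.
\emph{Model Theory}.
North-Holland, third edition, 1990.

\bibitem{CH15}
J.~Christ and J.~Hoenicke.
Weakly equivalent arrays.
In \emph{Proc. of FroCoS}. Springer, 2015.

\bibitem{GGK}
S.~Ghilardi, A.~Gianola, and D.~Kapur.
Interpolation and amalgamation for arrays with MaxDiff.
In \emph{Proc. of FoSSaCS}. Springer, 2021. Extended version: arXiv:2010.07082.

\bibitem{GGKN}
S.~Ghilardi, A.~Gianola, D.~Kapur, and C.~Naso.
General interpolation and strong amalgamation for contiguous arrays.
arXiv:2204.11771, 2022. See also: Interpolation results for arrays with length and MaxDiff. \emph{ACM Trans. Comput. Log.}, 2023.

\bibitem{HS18}
J.~Hoenicke and T.~Schindler.
Efficient interpolation for the theory of arrays.
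In \emph{Proc. of IJCAR}, LNCS 10900, pages 549--565. Springer, 2018.

\bibitem{KMZ06}
D.~Kapur, R.~Majumdar, and C.~G. Zarba.
Interpolation for data structures.
In \emph{Proc. of SIGSOFT-FSE}, pages 105--116. ACM, 2006.

\bibitem{mccarthy}
J.~McCarthy.
Towards a mathematical science of computation.
In \emph{IFIP Congress}, pages 21--28, 1962.

\bibitem{McM03}
K.~L. McMillan.
Interpolation and SAT-based model checking.
In \emph{Proc. of CAV}, LNCS 2725, pages 1--13. Springer, 2003.

\bibitem{NO79}
G.~Nelson and D.~C. Oppen.
Simplification by cooperating decision procedures.
\emph{ACM Trans. Program. Lang. Syst.}, 1(2):245--257, 1979.

\bibitem{RR}
R.~Raya and C.~Ringeissen.
Towards quantifier-free interpolation in array languages with unbounded data specifications.
arXiv:2607.05126, 2026.

\bibitem{SS08}
V.~Sofronie-Stokkermans.
Interpolation in local theory extensions.
\emph{Log. Methods Comput. Sci.}, 4(4), 2008.

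\bibitem{TW16}
N.~Totla and T.~Wies.
Complete instantiation-based interpolation.
\emph{J. Autom. Reasoning}, 57(1):37--65, 2016.

\end{thebibliography}
\end{document}
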